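# Subgraph Counts for Graph Neural Networks: No Substitute for the Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks are often supplied with subgraph counts, and Jin et al. (2024) showed that the homomorphism basis of such a count is typically more expressive than the count itself. We ask whether the gap can be closed by counting more patterns of the same kind, such as all cycles, all trees, or all planar graphs, with no limit on their size. It cannot. For every graph $X$ and every $k$, we construct non-isomorphic bounded-degree graphs on $O_X(k)$ vertices that the $k$-dimensional Weisfeiler–Leman algorithm does not distinguish, even when every $k$-tuple is given its subgraph and induced subgraph counts for every $X$-free pattern and every pattern of treewidth at most $k$. The basis of a single path distinguishes them. Consequently, the subgraph counts of a hereditary class determine all graphs only if the class contains every graph, while its basis does so exactly when the class contains every matching. We also give two non-isomorphic connected planar graphs on 28 vertices with the same number of copies of every triangle-free graph.

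## 1 Introduction

Message passing neural networks (MPNNs) distinguish no more graphs than the 1-dimensional Weisfeiler–Leman algorithm, 1-WL (Xu et al., 2019; Morris et al., 2019). A common remedy is to add precomputed subgraph counts (Bouritsas et al., 2023) or homomorphism counts (Barceló et al., 2021) to the input. Jin et al. (2024) proposed a third option. The subgraph count $\mathsf{Sub}(F,\cdot)$ is a linear combination of homomorphism counts from the quotients of $F$, and they supply this entire *basis*. For a single connected parameter, they prove that this is strictly more expressive under a mild condition.

**From One Pattern to a Class of Patterns.** Models usually count several patterns, and one pattern can supply basis terms that another is missing.

**Example 1.1.** The basis of the cycle $C_5$ consists of $C_5$, the triangle $K_3$, and the triangle with a pendant edge $K_3^+$. Suppose we also supply the number $t(v)$ of triangles at each node. Then
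$$\mathsf{Hom}(K_3,G)=2\sum_v t(v),\qquad \mathsf{Hom}(K_3^+,G)=2\sum_v t(v)\deg(v).$$
These two numbers and $\mathsf{Sub}(C_5,G)$ determine $\mathsf{Hom}(C_5,G)$. One extra cycle has recovered the whole basis. △

Counts can even reveal patterns from outside the class being counted.

**Example 1.2.** Three edges form either a triangle or a forest. Writing $P_\ell$ for the $\ell$-vertex path and $m=\mathsf{Sub}(K_2,G)$, we have
$$\mathsf{Sub}(K_3,G)=\binom m3-\sum_{F\in\{3K_2,\;P_3+K_2,\;P_4,\;K_{1,3}\}}\mathsf{Sub}(F,G).$$
So subgraph counts of forests determine the number of triangles. Homomorphism counts of forests do not. △

This leads to our question: *does the advantage of the basis survive if we count all patterns of an infinite class?* Every graph is a quotient of a forest, so the basis of the forests determines every graph up to isomorphism. The counts of all forests, which include all spanning trees of the input, might conceivably do the same.

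**Handedness as an Obstruction.** A carbon atom with four different substituents has two mirror-image forms, and these become identical when two substituents coincide. Subgraph counts can be defeated in a similar way.

**Example 1.3.** Take a frame with four slots that its automorphisms permute by exactly the even permutations. Fill the slots with the three-vertex graphs having $0,1,2,3$ edges. Even and odd arrangements give two non-isomorphic graphs. A triangle-free subgraph keeps $0$, $1$, or $2$ edges of each slot, so two of the four slots look alike in it. Section 5 shows that the two graphs therefore agree on all triangle-free subgraph counts. △

**Contributions.**

- We show that subgraph counts from a proper hereditary class never determine all graphs, even as node or tuple features of WL in linear dimension. Adding all patterns up to a linear treewidth bound does not help (Theorem 4.1).
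- We determine which hereditary classes have a complete basis (Theorem 4.2), and which monotone classes can recover their basis from subgraph counts (Corollary 4.3).
- We show that graph-level subgraph counts from a proper hereditary class do not even subsume 1-WL (Theorem 4.4).
- We show that the clique number and the chromatic number of the patterns give strict hierarchies at every WL dimension (Theorem 4.5).

## 2 Related Work

The subgraph counts that $k$-WL can express are known (Arvind et al., 2020; Neuen, 2024; Lanzinger & Barceló, 2024). If the basis of a family has bounded treewidth, the graphs of Cai, Fürer & Immerman (1992), known as CFI graphs, show that its counts are incomplete. This covers every finite family, but it says nothing about the family of all paths. In the other direction, Bouritsas et al. (2023) note that counts of all $(n-1)$-vertex patterns suffice for $n$-vertex graphs if the Reconstruction Conjecture holds.

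Infinite classes have mostly been studied for homomorphism counts. These determine every graph (Lovász, 1967), even when restricted to 2-degenerate patterns (Dvořák, 2010). Roberson (2026) conjectured that they never do so for a class excluding a minor, and proved incompleteness for bounded degree. Incompleteness also holds for classes excluding an immersion (Jiménez et al., 2026) and for classes of bounded vortex-free Hadwiger number, but it fails for graphs excluding $K_5$ as a topological minor (Neuen & Seppelt, 2026). We prove the analogue of Roberson's conjecture for subgraph counts, and for all proper hereditary classes. This does not settle his conjecture itself.

In reconstruction theory, Nýdl (1992) showed that patterns on at most $(1-\varepsilon)n$ vertices do not determine all $n$-vertex graphs. His result restricts the size of the patterns. Ours restricts their shape and allows them to be spanning. Sedláček (1974) studied the reconstruction of a connected graph from its spanning trees. Section 5 shows that this is impossible in general, even with multiplicities.

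The closest construction to ours is that of Ivanov (2026), who finds non-isomorphic graphs sharing most of their vertex-deleted subgraphs. He uses a selector that admits only even permutations of its ports, and observes that two equal ports hide an odd swap. We use the same mechanism and his terms *port* and *selector*. What we add is a choice of port contents that forces a coincidence in every $X$-free subgraph, and a coupling of many selectors that also defeats anchors, WL, and patterns of linear treewidth. The coupling uses CFI parity constraints and the treewidth argument of Dawar & Richerby (2007).

## 3 Background

**Graphs and Classes.** Graphs are finite, simple, and nonempty. A class is *hereditary* if it is closed under induced subgraphs, *monotone* if it is closed under subgraphs, and *proper* if it omits some graph. A graph is *$X$-free* if it has no induced subgraph isomorphic to $X$. Every proper hereditary class consists of $X$-free graphs for some $X$. We write $\mathrm{tw}$ for treewidth and $mK_2$ for the matching with $m$ edges.

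**Anchored Counts.** Let $\bar a$ and $\bar v$ be tuples of equal length in $F$ and $G$. Then $\mathsf{Sub}(F,\bar a;G,\bar v)$ is the number of subgraphs $K$ of $G$ that admit an isomorphism $F\to K$ taking $\bar a$ to $\bar v$. The function $\mathsf{IndSub}$ counts only induced subgraphs, and $\mathsf{Hom}$ counts homomorphisms $F\to G$ taking $\bar a$ to $\bar v$. Empty tuples give the graph-level counts.

For a class $\mathcal F$, we write $\mathsf{Sub}(\mathcal F)$ for its graph-level counts, and $\mathsf{Sub}^\circledast(\mathcal F)$ for its counts under all choices of anchors, including the empty choice. We use the same notation for $\mathsf{IndSub}$ and $\mathsf{Hom}$.

**The Basis.** $\mathsf{Spasm}(\mathcal F)$ is the class of loop-free quotients of members of $\mathcal F$. It is closed under loop-free quotients. Each subgraph count of $F$ is a linear combination of homomorphism counts of its quotients, and conversely. This holds with or without anchors (Curticapean et al., 2017; Jin et al., 2024). Hence $\mathsf{Hom}(\mathsf{Spasm}(\mathcal F))$ and $\mathsf{Sub}(\mathsf{Spasm}(\mathcal F))$ determine each other, as do their anchored versions.

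**Weisfeiler–Leman with Features.** We use folklore $k$-WL. The atomic type $\mathrm{atp}(\bar v)$ records the equalities and adjacencies in $\bar v$. Given a set $\mathbb A$ of counts, the initial color $\chi^0(\bar v)$ of $\bar v\in V(G)^k$ consists of $\mathrm{atp}(\bar v)$ and the values of all counts in $\mathbb A$ on all tuples with entries from $\bar v$. The update is
$$\chi^{t+1}(\bar v)=\big(\chi^t(\bar v),\{\!\!\{\rho^t(\bar v,w)\mid w\in V(G)\}\!\!\}\big),$$
$$\rho^t(\bar v,w)=\big(\mathrm{atp}(\bar vw),\chi^t(\bar v[1\leftarrow w]),\dots,\chi^t(\bar v[k\leftarrow w])\big).$$
We say that *$k$-WL with $\mathbb A$* distinguishes two graphs if their multisets of colors differ in some round. For $k=1$ this bounds MPNNs with these node features, and $k=2$ also covers edge features. A test is *complete* if it distinguishes all non-isomorphic graphs. It *expresses* a parameter if graphs that it does not distinguish agree on that parameter.

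Plain $k$-WL fails to distinguish two graphs exactly when they agree on $\mathsf{Hom}(F,\cdot)$ for all $F$ with $\mathrm{tw}(F)\le k$ (Dvořák, 2010).

## 4 All About Counting a Whole Class

All proofs for this section are in Appendix A.

### 4.1 It Is Never Complete

**Theorem 4.1.** *For every graph $X$ there is a constant $c$ with the following property. Let $k\ge1$, and let*
$$\mathcal F=\{F\mid F\text{ is }X\text{-free or }\mathrm{tw}(F)\le k\}.$$
*There are connected non-isomorphic graphs $G,H$, with at most $ck$ vertices and maximum degree at most $c$, such that:*

1. *$k$-WL with $\mathsf{Sub}^\circledast(\mathcal F)\cup\mathsf{IndSub}^\circledast(\mathcal F)$ does not distinguish $G$ and $H$;*
2. *$\mathsf{Hom}(\mathsf{Spasm}(P))$ distinguishes them, for a single path $P$ with at most $ck$ edges.*

Already for $X=K_5$, the class $\mathcal F$ contains all cycles, trees, planar graphs, and bipartite graphs. The dependence on $k$ is optimal up to the constant, since plain $n$-WL identifies all $n$-vertex graphs. So does counting all patterns of treewidth less than $n$.

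### 4.2 It Does Not Recover the Basis

The counts of a class and its basis become complete under very different conditions.

**Theorem 4.2.** *Let $\mathcal F$ be hereditary and let $k\ge1$.*

1. *$k$-WL with $\mathsf{Sub}^\circledast(\mathcal F)\cup\mathsf{IndSub}^\circledast(\mathcal F)$ is complete if and only if $\mathcal F$ contains every graph.*
2. *$k$-WL with $\mathsf{Hom}^\circledast(\mathsf{Spasm}(\mathcal F))$ is complete if and only if $\mathcal F$ contains every matching. In that case $\mathsf{Hom}(\mathsf{Spasm}(\mathcal F))$ alone is complete.*

For monotone classes, the basis can be recovered only in two trivial cases.

**Corollary 4.3.** *Let $\mathcal F$ be monotone. There is a $k$ such that $k$-WL with $\mathsf{Sub}^\circledast(\mathcal F)$ expresses all of $\mathsf{Hom}(\mathsf{Spasm}(\mathcal F))$ if and only if $\mathcal F$ contains every graph or has bounded matching number. In the latter case, no features are needed.*

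Jin et al. (2024) observe that subgraph and homomorphism counts of one pattern can be incomparable. For large classes the comparison becomes one-sided. Suppose a proper hereditary class $\mathcal F$ contains all 2-degenerate graphs, as the $K_4$-free graphs do. Then $\mathsf{Hom}(\mathcal F)$ is complete (Dvořák, 2010), while $\mathsf{Sub}(\mathcal F)$ is not.

### 4.3 It Does Not Replace Message Passing

At graph level, even the acyclic part of the basis can be lost.

**Theorem 4.4.** *For every graph $X$ there are connected graphs that agree on $\mathsf{Sub}(F,\cdot)$ and $\mathsf{IndSub}(F,\cdot)$ for all $X$-free $F$, but are distinguished by 1-WL. In particular, they differ on $\mathsf{Hom}(T,\cdot)$ for some tree $T$.*

Together with Example 1.2, this shows that subgraph counts of forests and homomorphism counts of forests are incomparable.

### 4.4 It Gives Strict Hierarchies

**Theorem 4.5.** *Let $r\ge3$ and let $\mathcal K_r$ be the class of $K_r$-free graphs.*

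1. *For every $k$, there are non-isomorphic $r$-colorable graphs that $k$-WL with $\mathsf{Sub}^\circledast(\mathcal K_r)$ does not distinguish.*
2. *The least order $n(r)$ of two non-isomorphic graphs that agree on $\mathsf{Sub}(\mathcal K_r)$ satisfies*
$$2^{r/2-1}\le n(r)\le 2^{2^{O(r^2)}}.$$

Two non-isomorphic graphs are always distinguished by counting copies of one of them. Hence, at every WL dimension, patterns of clique number at most $r$ are strictly more expressive than those of clique number at most $r-1$. The same holds for the chromatic number.

## 5 A Test Case on 28 Vertices

The general construction has large constants. For triangle-free patterns there is an instance that can be checked by hand.

**Setup.** Let $I$ be the graph on the 12 ordered pairs $(i,j)$ of distinct elements of $[4]$, with the following edges:

- a triangle on each set $f_i=\{(i,j)\mid j\ne i\}$;
- the edges $(i,j)(j,i)$;
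- the edges $(i,j)(j,k)$ for all even permutations $(i,j,k,l)$ of $[4]$.

This is the icosahedron, and the $f_i$ are four disjoint faces. For each $i$, add a port $p_i$ adjacent to all of $f_i$, and a slot $U_i$ of three new vertices adjacent to $p_i$. Obtain $G$ by placing $0,1,2,3$ edges inside $U_1,U_2,U_3,U_4$. Obtain $H$ by placing $1,0,2,3$ edges instead. Both graphs are connected and planar, with 28 vertices and 60 edges.

**Proposition 5.1.** *$G$ and $H$ are not isomorphic, and $\mathsf{Sub}(F,G)=\mathsf{Sub}(F,H)$ for every triangle-free $F$. In particular, they have the same multiset of unlabeled spanning trees.*

*Proof.* The slot vertices are those of degree at most 3, and the ports are their other neighbors. An isomorphism therefore permutes the triples $(f_i,p_i,U_i)$ by some $g\in S_4$. The vertex $(i,j)$ is the only vertex of $f_i$ with two neighbors in $f_j$, so it is sent to $(g(i),g(j))$. The third kind of edge then forces $g$ to be even. The edge counts in the slots force $g=(1\,2)$. Hence $G\not\simeq H$.

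Now consider all fillings of the slots whose edge counts are a permutation of $0,1,2,3$. Half of them are even and half are odd. Even permutations of $[4]$ act on $I$, and a three-vertex graph is determined by its edge count. So the even fillings give copies of $G$, and the odd fillings give copies of $H$.

Fix a copy $K$ of $F$ on a subset of the 28 vertices. It has at most two edges in each slot, so it has equally many in two slots $U_i,U_j$. Fix a bijection $U_i\to U_j$ that carries the edges of $K$ in $U_i$ onto those in $U_j$. Exchanging the contents of the two slots along this bijection is a parity-reversing involution on the fillings that contain $K$. Thus $K$ lies in equally many even and odd fillings. Summing over $K$ proves the claim. ∎

## 6 Discussion and Future Work

The gap between subgraph counts and their basis persists for infinite classes of patterns, at node level, and at every WL dimension. These are worst-case results. We have run no experiments and make no claim about accuracy on real data.

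The main quantitative question is the gap in Theorem 4.5. The clique number that patterns need in order to determine all graphs on at most $n$ vertices lies between $\Omega(\sqrt{\log\log n})$ and $2\log_2n+2$. It also remains to determine which individual motif parameters are expressed by the subgraph counts of all forests.

## A Technical Details

We write $\mathrm{par}(\pi)\in\mathbb F_2$ for the parity of a permutation $\pi$.

### A.1 The Construction

Fix an integer $u\ge3$ and a connected $d$-regular *base graph* $Y$ with $d\in\{0,3\}$. Thus $Y$ is a single vertex or a cubic graph. Let $E(y)$ be the set of edges at $y$, and put
$$D_y=\binom{[u]}2\sqcup E(y),\qquad b=2^{\binom u2+d}.$$

**Labels.** A *label* at $y$ is a subset of $D_y$. List the pairs lexicographically, followed by $E(y)$ in a fixed order. Ordering the characteristic vectors lexicographically then identifies the labels with $[b]$.

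Reordering $E(y)$ changes this identification by an even permutation. Indeed, exchanging two coordinates of $\{0,1\}^N$ is a product of $2^{N-2}$ transpositions, and here $N\ge3$.

**The Frame.** For each edge $e$ of $Y$, take a *hub* $h_e$ adjacent to two *bits* $z_{e,0},z_{e,1}$. For each vertex $y$ of $Y$, take a *gadget* consisting of:

- *ports* $p_{y,i}$ for $i\in[b]$;
- *slot vertices* $s_{y,i,a}$ for $i\in[b]$ and $a\in[u]$, each joined to $p_{y,i}$ by a path of length two through its own *link* vertex;
- *markers* $q_{y,i,j}$ for $i,j\in[b]$, each adjacent to $p_{y,i}$;
- *selectors* $m_{y,\pi,x}$ for all $\pi\in S_b$ and $x\in\mathbb F_2^{E(y)}$ with $\mathrm{par}(\pi)=\sum_{e\in E(y)}x(e)$.

The selector $m_{y,\pi,x}$ is adjacent to $q_{y,i,\pi(i)}$ for every $i\in[b]$, and to $z_{e,x(e)}$ for every $e\in E(y)$. The *slot* $(y,i)$ is the set $\{s_{y,i,a}\mid a\in[u]\}$.

**Arrangements.** An *arrangement* is a tuple $\sigma\in S_b^{V(Y)}$, and its parity is $\mathrm{par}(\sigma)=\sum_y\mathrm{par}(\sigma_y)$. It gives slot $(y,i)$ the label $\sigma_y(i)$ by adding *label edges*:

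- the edge $s_{y,i,a}s_{y,i,a'}$ for each pair $\{a,a'\}$ in the label;
- the edge $s_{y,i,1}h_e$ for each $e\in E(y)$ in the label.

**Tags.** The *tag* of a vertex is its kind, together with the index $a$ for a slot vertex and the index $j$ for a marker. Number the tags $1,2,\dots$. Let $\Delta$ be the maximum degree of the frame with all possible label edges present. Attach $\ell(\Delta+1)$ numbered leaves to each vertex of tag $\ell$. The degree of a vertex now determines whether it is a leaf and, if it is not, its tag. Call the resulting graph $G_\sigma$.

All graphs $G_\sigma$ are connected, have the same vertex set $V$, and have the same number of edges. Their maximum degree and the ratio $|V|/|V(Y)|$ are bounded in terms of $u$.

We partition $V$ into *sites* $V_y$. The gadget of $y$ belongs to $V_y$. The hub and bits of an edge belong to the site of one fixed end of that edge. A leaf belongs to the site of its neighbor.

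We use the following standard fact twice. If $Y[C]$ is connected and $T\subseteq C$ has even size, then some $t\in\mathbb F_2^{E(Y)}$, supported on edges of $Y[C]$, satisfies
$$\sum_{e\in E(y)}t(e)=1\iff y\in T.\tag{1}$$
To find $t$, pair up $T$, join each pair by a path in $Y[C]$, and add the paths modulo 2.

**Lemma A.1.** *Let $Y[C]$ be connected, and let $\sigma,\sigma'$ have equal parity and agree outside $C$. Then some isomorphism $G_\sigma\to G_{\sigma'}$ maps each site to itself and fixes $V_y$ pointwise for all $y\notin C$.*

*Proof.* Put $g_y=(\sigma'_y)^{-1}\sigma_y$. The set $T$ of vertices $y$ with $g_y$ odd is contained in $C$ and has even size. Take $t$ as in (1).

In the gadget of $y$, replace the index $i$ by $g_y(i)$ in all ports, slot vertices, links, and markers. Also map
$$m_{y,\pi,x}\mapsto m_{y,\;\pi g_y^{-1},\;x+t|_{E(y)}},\qquad z_{e,\epsilon}\mapsto z_{e,\epsilon+t(e)},\qquad h_e\mapsto h_e,$$
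and let leaves follow their neighbors. By (1), the image of a selector is a selector, so this is an automorphism of the frame. It respects label edges because $\sigma'_y(g_y(i))=\sigma_y(i)$. It preserves every site. For $y\notin C$, both $g_y$ and $t|_{E(y)}$ are trivial, so it fixes $V_y$ pointwise. ∎

**Lemma A.2.** *If $\mathrm{par}(\sigma)\ne\mathrm{par}(\sigma')$, then $G_\sigma\not\simeq G_{\sigma'}$.*

*Proof.* Isomorphisms preserve tags. They also map gadgets to gadgets, because the gadgets are the components left after deleting leaves, hubs, and bits.

Consider a selector $m=m_{y,\pi,x}$ of $G_\sigma$. Its adjacent bits identify the $d$ hubs of $E(y)$. For each $j\in[b]$, it has exactly one adjacent marker with index $j$. That marker identifies a port, and hence a slot, whose vertices are numbered by their tags. After ordering the hubs, we can therefore read the label of this slot from the graph as an element of $[b]$.

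As $j$ varies, this gives a permutation of $[b]$. For the fixed order of the hubs it is $\sigma_y\pi^{-1}$, and its parity is independent of that order. Call $m$ *positive* if the permutation is even. Positivity is thus preserved by isomorphisms, and so is the following property:

> One bit can be chosen next to each hub so that every gadget has a positive selector all of whose adjacent bits are chosen.

A choice of bits is a vector $x\in\mathbb F_2^{E(Y)}$. It succeeds exactly when $\sum_{e\in E(y)}x(e)=\mathrm{par}(\sigma_y)$ for all $y$. Summing these equations shows that $\mathrm{par}(\sigma)=0$ is necessary for a solution, and (1) shows that it is sufficient. So the property holds in exactly one of the two graphs. ∎

### A.2 Cancellation of Counts

Let $X$ have vertex set $[r]$, with $r\le u$, and let $K$ be a subgraph of some $G_\sigma$. The *trace* of $K$ on slot $(y,i)$ is the pair $(U,L)$, where

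- $U=\{a\in[u]\mid s_{y,i,a}\in V(K)\}$;
- $L\subseteq D_y$ describes the label edges of this slot that belong to $K$.

A trace is *rich* if $U=[u]$, $L\cap\binom{[r]}2=E(X)$, and $E(y)\subseteq L$.

**Lemma A.3.** *If $u$ is large enough in terms of $r$, then any $b$ distinct traces at $y$ include a rich one.*

*Proof.* There are $b$ traces with $U=[u]$. At least $\varepsilon b$ of them are rich, where $\varepsilon=2^{-\binom r2-3}$. For $1\le j\le u$ we have
$$\binom u2-\binom{u-j}2=\frac{j(2u-j-1)}2\ge\frac{j(u-1)}2.$$
Hence the number of traces with $U\ne[u]$ is at most
$$\sum_{j=1}^u\binom uj2^{\binom{u-j}2+d}\le b\Big(\big(1+2^{-(u-1)/2}\big)^u-1\Big).$$
This is less than $\varepsilon b$ for large $u$. So fewer than $b$ traces fail to be rich. ∎

**Lemma A.4.** *Choose $u$ as in Lemma A.3. Let $Y[C]$ be nonempty and connected, let $\sigma,\sigma'$ agree outside $C$, and let $\bar v$ be a tuple with no entry in $\bigcup_{y\in C}V_y$. If $F$ is $X$-free or $\mathrm{tw}(F)<\mathrm{tw}(Y[C])$, then for every choice of anchors $\bar a$,*
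$$\mathsf{Sub}(F,\bar a;G_\sigma,\bar v)=\mathsf{Sub}(F,\bar a;G_{\sigma'},\bar v).$$
*The same holds for $\mathsf{IndSub}$.*

*Proof.* Let $\Sigma$ be the set of arrangements that agree with $\sigma$ outside $C$, and let $N(\tau)$ be the count in $G_\tau$. By Lemma A.1, the value $N(\tau)$ for $\tau\in\Sigma$ depends only on $\mathrm{par}(\tau)$. Half of $\Sigma$ has each parity, so it suffices to show that $\sum_{\tau\in\Sigma}(-1)^{\mathrm{par}(\tau)}N(\tau)=0$.

Let $K$ range over the graphs on subsets of $V$ that admit an isomorphism from $F$ taking $\bar a$ to $\bar v$. Let $\Sigma_K$ be the set of $\tau\in\Sigma$ for which $K$ is a subgraph of $G_\tau$, or an induced subgraph in the case of $\mathsf{IndSub}$. Then
$$\sum_{\tau\in\Sigma}(-1)^{\mathrm{par}(\tau)}N(\tau)=\sum_K\sum_{\tau\in\Sigma_K}(-1)^{\mathrm{par}(\tau)}.$$
Fix $K$ with $\Sigma_K\neq\emptyset$. We show that its inner sum vanishes.

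Suppose that, at every $y\in C$, the $b$ traces of $K$ are distinct. By Lemma A.3, we can choose a slot with a rich trace at each $y\in C$. The first $r$ vertices of any such slot induce $X$ in $K$. The first vertices of the chosen slots, together with the hubs of the edges of $Y[C]$, form a subdivision of $Y[C]$ in $K$. Thus $F$ is not $X$-free and $\mathrm{tw}(F)\ge\mathrm{tw}(Y[C])$, contrary to the hypothesis.

We can therefore fix $y\in C$ and two slots $(y,i),(y,i')$ with the same trace $(U,L)$. This choice depends only on $K$. In the subgraph case, membership in $\Sigma_K$ constrains the label $\tau_y(i)$ only by $L\subseteq\tau_y(i)$. In the induced case, the constraint is $\tau_y(i)\cap D'=L$, where
$$D'=\binom U2\cup\{e\in E(y)\mid 1\in U\text{ and }h_e\in V(K)\}.$$
In both cases the constraint on $\tau_y(i')$ is identical. Exchanging the labels of the two slots is therefore a parity-reversing involution of $\Sigma_K$, and the inner sum is zero. ∎

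### A.3 Theorem 4.1

A *bramble* is a family of connected vertex sets, any two of which intersect or are joined by an edge. Its *order* is the least size of a set meeting all its members. We use two published facts.

- A graph has treewidth at least $w$ if and only if it has a bramble of order at least $w+1$ (Seymour & Thomas, 1993).
- For every $k\ge1$ there is a connected cubic graph with $O(k)$ vertices and treewidth at least $2k+1$. Cubic expanders have this property (Grohe & Marx, 2009).

*Proof of Theorem 4.1.* Let $Y$ be such a cubic graph, and choose $u$ by Lemma A.3. Let $G$ and $H$ be the graphs of an even and an odd arrangement. They satisfy the bounds on size and degree, and they are non-isomorphic by Lemma A.2.

Fix a bramble of order at least $2k+2$ in $Y$. For $S\subseteq V(Y)$ with $|S|\le k+1$, some members of the bramble avoid $S$. They all lie in one component of $Y-S$, whose vertex set we call $\beta(S)$. Clearly $S\subseteq S'$ implies $\beta(S')\subseteq\beta(S)$. If $|S|\le k$, these members form a bramble of order at least $k+2$ in $Y[\beta(S)]$, so
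$$\mathrm{tw}(Y[\beta(S)])\ge k+1.\tag{2}$$

Write $\chi^t_\sigma$ and $\rho^t_\sigma$ for the colors and records in $G_\sigma$, with the features of the theorem. For a tuple $\bar v$, let $S(\bar v)$ be the set of $y$ such that $V_y$ contains an entry of $\bar v$.

**Claim.** *For all $t\ge0$ and $\bar v\in V^k$, if $\sigma,\sigma'$ agree outside $\beta(S(\bar v))$, then $\chi^t_\sigma(\bar v)=\chi^t_{\sigma'}(\bar v)$.*

*Proof of claim.* Put $S=S(\bar v)$ and use induction on $t$. Every edge on which the two graphs differ has an end in a site indexed by $\beta(S)$, and $\bar v$ avoids these sites. So the atomic types agree. The features agree by Lemma A.4 and (2). This proves the case $t=0$.

For the inductive step, fix $y\in V(Y)$ and put $S'=S\cup\{y\}$. Since $\beta(S')$ is nonempty, there is an arrangement $\tau$ that agrees with $\sigma$ outside $\beta(S')$ and has the parity of $\sigma'$.

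Let $w\in V_y$. The tuple $\bar vw$ avoids the sites indexed by $\beta(S')$, so it has the same atomic type in $G_\sigma$ and $G_\tau$. For each $i$ we have $\beta(S')\subseteq\beta(S(\bar v[i\leftarrow w]))$, so the induction hypothesis applies to $\sigma$, $\tau$, and $\bar v[i\leftarrow w]$. Hence $\rho^t_\sigma(\bar v,w)=\rho^t_\tau(\bar v,w)$.

The arrangements $\tau$ and $\sigma'$ have equal parity and agree outside $\beta(S)$. Lemma A.1 gives an isomorphism $\alpha:G_\tau\to G_{\sigma'}$ that fixes $\bar v$ and permutes $V_y$. Therefore
$$\rho^t_\sigma(\bar v,w)=\rho^t_{\sigma'}(\bar v,\alpha(w))\qquad\text{for all }w\in V_y.$$
The multisets of records agree on every site, and hence on $V$. Together with the induction hypothesis for $\bar v$, this gives $\chi^{t+1}_\sigma(\bar v)=\chi^{t+1}_{\sigma'}(\bar v)$. ◁

Now write $G=G_\sigma$ and $H=G_{\sigma'}$, and fix $y_1,\dots,y_k\in V(Y)$. Choose $\tau$ with the parity of $\sigma'$ that agrees with $\sigma$ outside $\beta(\{y_1,\dots,y_k\})$. Lemma A.1 with $C=V(Y)$ gives a site-preserving isomorphism $\alpha:G_\tau\to H$. It permutes $V_{y_1}\times\dots\times V_{y_k}$, and on this set the claim gives
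$$\chi^t_\sigma(\bar v)=\chi^t_\tau(\bar v)=\chi^t_{\sigma'}(\alpha(\bar v)).$$
These product sets partition $V^k$, which proves part 1.

For part 2, double every edge of $G$ and take an Euler tour. This exhibits $G$ as a quotient of the path $P$ with $2|E(G)|=O_X(k)$ edges. Thus $\mathsf{Hom}(\mathsf{Spasm}(P))$ determines $\mathsf{Sub}(G,\cdot)$. The graphs $G$ and $H$ are non-isomorphic and have equally many vertices and edges, so $\mathsf{Sub}(G,G)=1$ and $\mathsf{Sub}(G,H)=0$. ∎

### A.4 The Remaining Statements

*Proof of Theorem 4.2.* Subgraph counts of all graphs are complete, since two graphs that contain each other are isomorphic. If $\mathcal F$ omits $X$, then all its members are $X$-free and Theorem 4.1 applies. This proves part 1.

Suppose that $\mathcal F$ contains every matching. Then it contains $K_1$, and every graph without isolated vertices is a quotient of a matching. So $\mathsf{Spasm}(\mathcal F)$ contains all connected graphs. Homomorphism counts multiply over the components of the pattern, and the counts from all graphs determine a graph up to isomorphism (Lovász, 1967). Hence $\mathsf{Hom}(\mathsf{Spasm}(\mathcal F))$ is complete.

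Suppose instead that $mK_2\notin\mathcal F$. If a quotient of some $F\in\mathcal F$ had an induced $mK_2$, then choosing one preimage of each of its $m$ edges would give an induced $mK_2$ in $F$. So all members of $\mathsf{Spasm}(\mathcal F)$ are $mK_2$-free. Their anchored homomorphism counts are determined by $\mathsf{Sub}^\circledast(\mathsf{Spasm}(\mathcal F))$, and Theorem 4.1 with $X=mK_2$ gives incompleteness. ∎

*Proof of Corollary 4.3.* The case of all graphs is immediate. If the matching number is at most $m$, then every member of $\mathcal F$ has a vertex cover of size at most $2m$, and so does every quotient. The basis then has treewidth at most $2m$, and plain $k$-WL expresses it for $k\ge\max(1,2m)$.

In the remaining case $\mathcal F$ is proper and, being monotone, contains every matching. By Theorem 4.2 its basis is complete, while $k$-WL with its subgraph counts is incomplete for every $k$. ∎

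*Proof of Theorem 4.4.* Let $Y$ be a single vertex $y$, choose $u$ by Lemma A.3, and take an even and an odd arrangement. Lemma A.4 with the empty tuple shows that all the stated counts agree.

Run 1-WL on $G_\sigma$. After one round, the color of a vertex determines its tag. After two, the color of a slot vertex determines the indices of its neighbors in the slot. This information passes through the links, so after four rounds the color of a port determines the label of its slot. It then passes through the markers, so after six rounds the color of a selector with permutation $\pi$ determines $\sigma_y\pi^{-1}$.

Since $E(y)$ is empty, every selector has even $\pi$. Its color therefore determines $\mathrm{par}(\sigma)$, and 1-WL distinguishes the two graphs. The tree $T$ exists by Dvořák's theorem. ∎

*Proof of Theorem 4.5.* For non-induced counts of $K_r$-free patterns, Lemma A.4 already holds with $u=r$. Indeed, the involution for $\mathsf{Sub}$ only needs two slots with the same set $L$. If the $b$ sets $L$ at some $y$ were distinct, they would exhaust the subsets of $D_y$, and one slot of $K$ would contain $K_r$. The proof of Theorem 4.1 therefore applies with $u=r$ to the features $\mathsf{Sub}^\circledast(\mathcal K_r)$.

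The resulting graphs are $r$-colorable. Give $s_{y,i,a}$ color $a$, give markers and bits color 1, and give ports, selectors, and hubs color 2. Each link has two colored neighbors, so the links and then the leaves can be colored greedily. This proves part 1.

For the upper bound in part 2, take $Y=K_1$ and $u=r$. Then $b=2^{\binom r2}$, and the graphs have $(b!)^{O(1)}=2^{2^{O(r^2)}}$ vertices.

The lower bound is a local version of the edge-reconstruction argument of Müller (1977) and Nash-Williams (1978). Let $G\not\simeq H$ agree on $\mathsf{Sub}(\mathcal K_r)$. They have the same order $n$. Among the $n$-vertex graphs whose subgraph counts differ in $G$ and $H$, choose $F$ with the fewest edges. Such a graph exists, because $G$ or $H$ qualifies. By assumption, $F$ contains a clique on some set $R$ of $r$ vertices.

For $A\subseteq E(F)$, let $N_G(A)$ be the number of bijections $V(F)\to V(G)$ under which the edges of $F$ that map to edges are exactly those in $A$. Writing $\mathsf{Inj}$ for the number of injective homomorphisms, inclusion–exclusion gives
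$$N_G(A)=\sum_{A\subseteq B\subseteq E(F)}(-1)^{|B\setminus A|}\,\mathsf{Inj}\big((V(F),B),G\big).$$
By the minimality of $F$,
$$N_G(A)-N_H(A)=\pm\big(\mathsf{Inj}(F,G)-\mathsf{Inj}(F,H)\big)\ne0.$$
So every $A$ is realized by a bijection onto $G$ or onto $H$. The set $A\cap\binom R2$ is determined by the choice of host and the restriction of the bijection to $R$. Hence $2^{\binom r2}\le2n^r$, which gives $n\ge2^{r/2-1}$. ∎
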